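# VALID INFERENCE FOR JOINT REGRESSION ADJUSTMENT BY A CHANGE OF NORM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In sequential randomized experiments, the mean outcome under a treatment path can be estimated by regressing a weighted outcome on controls built from cross-fitted and pretrained predictions. Anonymous (2027) proved that the fitted intercept is asymptotically normal and that the mean squared residual consistently estimates its asymptotic variance. We give a simpler proof of this theorem at full strength: only second moments are assumed, and the learned predictions may converge arbitrarily slowly to an incorrect limit. The least squares criterion is the sample variance of the residuals plus their squared mean. Multiplying the second term by the sample size changes neither the minimizer nor the minimum. In the resulting norm, one second moment bound removes the learning error, and the criterion converges to a random quadratic. Its minimizer gives the normal limit, and its minimum gives variance consistency. The proof needs no perturbation bounds for covariance matrices, no preliminary consistency of the slopes, and no expansion of the estimator. It applies unchanged to causal contrasts.

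## 1 INTRODUCTION

Experiments on online platforms and in mobile health often randomize treatment at several stages. Inverse probability weighting identifies the mean outcome under a fixed treatment path, but it can be noisy. Joint regression adjustment (Anonymous, 2027) reduces the noise with two kinds of predictions, one learned within the experiment and one trained beforehand. The main result of that paper, its Theorem 1, says that the usual Wald interval remains valid even when both predictions are wrong.

Existing proofs of results of this kind follow the estimator through its formula. They control the means and covariances of the learned regressors, deduce that the slopes converge, expand the intercept, and then treat the variance estimator. The steps are kept apart because they operate on different scales. The intercept must be resolved to order $n^{-1/2}$, whereas the assumptions give no rate for the slopes or the residual variance.

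In this work, we put all three on one scale. For $x\in\mathbb R^n$ with mean $\bar x$ and variance $s^2(x)=n^{-1}\sum_i(x_i-\bar x)^2$, define
$$\|x\|_*^2=s^2(x)+n\bar x^2. \tag{1.1}$$
This is a norm, being the Euclidean length of $\big(n^{-1/2}(x-\bar x\mathbf 1),\sqrt n\,\bar x\big)$. A regression with an intercept has the same fit in this norm as in the ordinary one. We can therefore take the limit of the reweighted criterion and read the theorem from it. The limit theorems we use are the law of large numbers, the i.i.d. central limit theorem, and the elementary rules of weak convergence. No result of Anonymous (2027) is assumed.

Section 2 discusses earlier arguments, and Section 3 fixes the setting. Sections 4 and 5 state the results for path means and contrasts. Section 6 compares the proofs, and Section 7 concludes. The proof of the main theorem is Appendix A.1. The rest of Appendix A derives the companion results.

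## 2 RELATED WORK

### 2.1 Inference after Regression Adjustment

The estimator and the results stated below are due to Anonymous (2027). Earlier estimators that choose an augmentation term by minimizing estimated variance include those of Rubin & van der Laan (2008) and Kallus & Uehara (2019).

For fixed regressors, the main theorem is the classical limit theorem for control variates, which is proved from slope consistency and Slutsky's lemma (Glynn & Szechtman, 2002; Portier & Segers, 2019, Section 2.1). Learned regressors have been treated in single-stage experiments. Guo et al. (2021) compare the fitted regression with an oracle regression under fourth moment conditions. Bannick et al. (2023) verify that linearly calibrated predictions again satisfy the hypotheses of their limit theorem for augmented inverse probability weighting (AIPW). De Bartolomeis et al. (2025) combine several AIPW estimators and take consistency of their estimated covariance matrix as a hypothesis. Kakehi (2026, Lemma 5) gives a recent compact argument that passes from covariances to slopes to the estimator.

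### 2.2 Least Squares and Limits of Criterion Functions

Our ingredients have clear precedents. The invariance of the fit under (1.1) is an instance of the equality of ordinary and generalized least squares under equicorrelation (McElroy, 1967). Obtaining consistency and normality together from a limiting criterion is the method of Hjort & Pollard (1993), and Radchenko (2008) studies criteria whose parts have different orders. Conditioning on the training folds is the standard cross-fitting argument (Chernozhukov et al., 2018). The truncated Markov bound that we use appears, for example, in Chernozhukov & Shi (2026). The orthogonal spaces of Section 3 are the usual augmentation spaces (Robins et al., 1994; Tsiatis, 2006).

Our contribution is the choice of the weight $n$ in (1.1), which makes one criterion carry both the limit law and the variance estimate. We have not seen this use of the invariance elsewhere.

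## 3 PROBLEM SETUP

The data are i.i.d. copies $O_1,\dots,O_n$ of $O=(L_1,A_1,\dots,L_T,A_T,Y)\sim P$, with covariates $L_t$, binary treatments $A_t$, and a fixed horizon $T$. Write $H_t=(L_1,A_1,\dots,A_{t-1},L_t)$. Fix a path $\bar a\in\{0,1\}^T$ with potential outcome $Y(\bar a)$. The target is $\mu=\mathbb E\,Y(\bar a)$.

**Assumption 1.** *There is no interference, and $Y=Y(A_1,\dots,A_T)$. For all paths and stages, $A_t\perp Y(\bar a)\mid H_t$. The probabilities $e_t(a\mid H_t)=\mathbb P(A_t=a\mid H_t)$ are known and bounded below by some $\epsilon>0$.*

Set $W_0=1$ and
$$W_t=\prod_{s\le t}\frac{\mathbf 1(A_s=a_s)}{e_s(a_s\mid H_s)},\qquad \Delta_t=W_t-W_{t-1},\qquad Z=W_TY.$$
The weights are bounded, and $\mathbb E\{W_t\mid H_t,Y(\bar a)\}=W_{t-1}$. Hence
$$\mathbb EZ=\mathbb E\{W_TY(\bar a)\}=\dots=\mathbb E\{W_0Y(\bar a)\}=\mu.$$

Let $\mathcal T_t$ be the space of square integrable functions of $(H_t,A_t)$ with conditional mean zero given $H_t$. These spaces are mutually orthogonal, because $H_t$ contains $(H_s,A_s)$ for $s<t$. Since $\Delta_t$ is bounded and $\mathbb E(\Delta_t\mid H_t)=0$,
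$$\Delta_t\,g(H_t)\in\mathcal T_t\quad\text{for every square integrable }g. \tag{3.1}$$

## 4 A CHANGE OF NORM FOR AVERAGE POTENTIAL OUTCOMES

### 4.1 Constructing the Criterion

**Overview.** Steps A and B recall the estimator of Anonymous (2027). Step C introduces the criterion used to analyze it.

**Step A: predictions.** Let $f_t(H_t)$ be a fixed pretrained prediction. Split the sample into folds $I_1,\dots,I_K$, and let $\widehat Q_t^{(-k)}(H_t)$ be a prediction for the path $\bar a$ learned without fold $k$. The learning algorithm is arbitrary.

**Step B: regression.** Let $\widehat C^{(k)}(O)\in\mathbb R^{3T}$ stack the vectors $\Delta_t\,(1,\widehat Q_t^{(-k)},f_t)^{\mathsf T}$, and put $\widehat C_i=\widehat C^{(k)}(O_i)$ for $i\in I_k$. Let $(\widehat\mu,\widehat\theta)$ be any measurable minimizer of
$$\frac1n\sum_{i=1}^n\big(Z_i-m-\theta^{\mathsf T}\widehat C_i\big)^2 \tag{4.1}$$
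over $(m,\theta)$, and let $\widehat V$ be the minimum. The Wald interval is $\widehat\mu\pm z_{1-\alpha/2}(\widehat V/n)^{1/2}$.

**Step C: reweighting.** Write $m=\mu+h/\sqrt n$ and define
$$M_n(h,\theta)=\Big\|\big(Z_i-\mu-h/\sqrt n-\theta^{\mathsf T}\widehat C_i\big)_{i\le n}\Big\|_*^2. \tag{4.2}$$
The intercept is rescaled, but the slope is not.

### 4.2 What Does the Criterion Prove?

**Valid inference.** Write $\|g\|_{P,2}^2=\int|g|^2\,dP$, with any fitted function held fixed in the integral.

**Assumption 2.** *$K$ is fixed, and the folds are chosen independently of the data.*

**Assumption 3.** *There are nonrandom square integrable functions $Q_t^\circ(H_t)$ with $\|\widehat Q_t^{(-k)}-Q_t^\circ\|_{P,2}\xrightarrow{p}0$ for all $t$ and $k$.*

**Assumption 4.** *$Y$ and all $f_t(H_t)$ are square integrable. For each $t$, the vector $\Delta_t\,(1,Q_t^\circ,f_t)^{\mathsf T}$ has a positive definite second moment matrix.*

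These are the original assumptions, except that we omit convergence of the fold proportions, which is not needed. Let $C$ stack the vectors in Assumption 4, write $C_i=C(O_i)$, and set
$$\Sigma=\mathbb E(CC^{\mathsf T}),\qquad v(\theta)=\mathbb E\big(Z-\mu-\theta^{\mathsf T}C\big)^2,\qquad V=\min_\theta v(\theta)=v(\theta^\star).$$

**Theorem 1 (Valid inference).** *Suppose Assumptions 1–4 hold. Then*
$$\sqrt n(\widehat\mu-\mu)\xrightarrow{d}\mathcal N(0,V),\qquad \widehat V\xrightarrow{p}V.$$
*When $V>0$, the coverage probability of the Wald interval tends to $1-\alpha$.*

Appendix A.1 proves this by showing that $M_n(h,\theta)$ converges to $v(\theta)+\{G(\theta)-h\}^2$, where $G(\theta)\sim\mathcal N(0,v(\theta))$. The limit attains its minimum $V$ at $\theta=\theta^\star$ and $h=G(\theta^\star)$.

**Why not rescale every coefficient?** The usual criterion argument localizes all parameters at rate $n^{-1/2}$, and this is not possible here. Take bounded outcomes and predictions, with $\widehat Q_t^{(-k)}=(1+n^{-1/4})Q_t^\circ$. The fitted coefficient of this prediction is divided by $1+n^{-1/4}$, so its error has order $n^{-1/4}$ whenever its limit is nonzero.

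To define the HC2 estimator (MacKinnon & White, 1985), let $\widehat\varepsilon_i$ be the residuals of (4.1). Put $\bar c=n^{-1}\sum_i\widehat C_i$, $u_i=\widehat C_i-\bar c$, $\widehat\Sigma=n^{-1}\sum_iu_iu_i^{\mathsf T}$, and
$$\widehat V_{\rm HC2}=\frac1n\sum_{i=1}^n\omega_i\widehat\varepsilon_i^{\,2},\qquad \omega_i=\frac{(1-\bar c^{\mathsf T}\widehat\Sigma^{-1}u_i)^2}{1-n^{-1}(1+u_i^{\mathsf T}\widehat\Sigma^{-1}u_i)}.$$

**Corollary 1 (HC2 inference).** *Theorem 1 also holds with $\widehat V_{\rm HC2}$ in place of $\widehat V$.*

**Variance comparisons.** Define the true regressions by $Q_{T+1}=Y$ and $Q_t(H_t)=\mathbb E(Q_{t+1}\mid H_t,A_t=a_t)$. Set
$$\phi=Z-\mu-\sum_t\Delta_tQ_t,\qquad V_{\rm EIF}=\mathbb E\phi^2.$$
The function $\phi$ is the efficient influence function (van der Laan & Gruber, 2012), although the proofs use only its formula. For functions of $H_t$, let $\langle g,g'\rangle_t=\mathbb E(\Delta_t^2gg')$ and $\|g\|_t^2=\langle g,g\rangle_t$.

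**Theorem 2 (Variance decomposition).** *Suppose Assumptions 1–4 hold. Then*
$$V=V_{\rm EIF}+\sum_{t=1}^T\min_{\beta\in\mathbb R^3}\|Q_t-\beta_0-\beta_1Q_t^\circ-\beta_2f_t\|_t^2.$$

The Horvitz–Thompson, Hájek, and AIPW variances $V_{\rm HT}$, $V_{\rm Haj}$, and $V_{\rm AIPW}$ are the respective second moments of
$$Z-\mu,\qquad W_T(Y-\mu),\qquad Z-\mu-\sum_t\Delta_tQ_t^\circ. \tag{4.3}$$
Let $V_Q$ be the minimum of $v$ when every $f_t$ has coefficient zero. Let $Q_t^\perp$ and $f_t^\perp$ be the residuals of $Q_t$ and $f_t$ after projection on $\operatorname{span}(1,Q_t^\circ)$ under $\langle\cdot,\cdot\rangle_t$.

**Corollary 2 (Comparisons and efficiency).** *In the setting of Theorem 2,*
$$V_{\rm EIF}\le V\le\min\{V_{\rm HT},V_{\rm Haj},V_{\rm AIPW},V_Q\},\qquad V_Q-V=\sum_t\frac{\langle Q_t^\perp,f_t^\perp\rangle_t^2}{\|f_t^\perp\|_t^2}.$$
*Moreover, $V=V_{\rm EIF}$ exactly when every $Q_t$ is at $\|\cdot\|_t$-distance zero from $\operatorname{span}(1,Q_t^\circ,f_t)$.*

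## 5 A CHANGE OF NORM FOR CAUSAL EFFECTS BETWEEN TREATMENT PATHS

Use superscripts to distinguish two paths $\bar a$ and $\bar b$. Put $\tau=\mu^{\bar a}-\mu^{\bar b}$ and $Z^\tau=Z^{\bar a}-Z^{\bar b}$. Let $C^\tau$ be a fixed selection of coordinates of $(C^{\bar a},-C^{\bar b})$ with the same linear span as the full vector, and select the same coordinates of the learned controls. With this response and these controls, Section 4 defines $\widehat\tau$, $\widehat V_\tau$, $\widehat V_{{\rm HC2},\tau}$, and $V_\tau$.

**Assumption 5.** *Assumption 3 holds for both paths, $Y$ and all $f_t(H_t)$ are square integrable, and $\mathbb E\{C^\tau(C^\tau)^{\mathsf T}\}\succ0$.*

Define $V_{{\rm EIF},\tau}$, $V_{{\rm HT},\tau}$, $V_{{\rm Haj},\tau}$, and $V_{{\rm AIPW},\tau}$ as the second moments of the between-path differences of $\phi$ and of the variables in (4.3). Let $V_{Q,\tau}$ be the smallest residual variance attainable without the controls that involve $f$.

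**Theorem 3 (Path contrasts).** *Suppose Assumptions 1, 2, and 5 hold. Then $\sqrt n(\widehat\tau-\tau)\xrightarrow{d}\mathcal N(0,V_\tau)$, both $\widehat V_\tau$ and $\widehat V_{{\rm HC2},\tau}$ converge in probability to $V_\tau$, and*
$$V_{{\rm EIF},\tau}\le V_\tau\le\min\{V_{{\rm HT},\tau},V_{{\rm Haj},\tau},V_{{\rm AIPW},\tau},V_{Q,\tau}\}.$$

## 6 COMPARISON OF PROOFS

The proof in Anonymous (2027) passes through a second, infeasible regression. That detour can be removed by combining the control variate argument of Section 2.1 with the standard cross-fitting bounds. The result is the shortest earlier route known to us, so Table 1 uses it as the benchmark.

**Table 1: Steps in the proof of Theorem 1.**

| Task | Shortest earlier route | Appendix A.1 |
|---|---|---|
| Represent the estimator | Normal equations | Change the weight on $\bar x^2$ |
| Control the learning error | Bound its scaled mean and its mean square | Bound one norm |
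| Transfer to the limiting controls | Cauchy–Schwarz bounds for the covariance matrix and cross moments | Triangle inequality |
| Conclude | Prove slope consistency, bound the intercept remainder, then prove variance consistency | One continuous mapping |

Both routes use the conditional second moment calculation and the continuity of matrix inversion. The saving is in the last two rows. Learned predictions enter our probability bounds only through a scalar error at a nonrandom coefficient $\theta$. No term containing both $\widehat\theta$ and a learned prediction has to be bounded.

## 7 CONCLUSION

Reweighting the squared mean of the residuals leaves joint regression adjustment unchanged and gives its criterion a nondegenerate limit. Asymptotic normality and variance consistency are then two features of one quadratic. Like the original theorem, the argument keeps the numbers of stages and folds fixed and requires nonsingular limiting controls. It does not address growing horizons or predictions that become collinear in the limit.

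## AI USE STATEMENT

This paper, including its proofs, was written by a language model.

## A PROOFS

### A.1 Proof of Theorem 1

By (3.1), $\mathbb EC=0$ and $\Sigma$ is block diagonal, so Assumption 4 gives $\Sigma\succ0$.

**Step 1: The fit is unchanged.** The criterion (4.1) equals $s^2(x)+\bar x^2$, where $x$ is the residual vector. The intercept can give $\bar x$ any value without affecting $s^2(x)$. Hence, for any positive weight on $\bar x^2$, the minimizers are the fits with $\bar x=0$ and smallest $s^2(x)$. Taking the weight to be $n$ shows that
$$\big(\sqrt n(\widehat\mu-\mu),\widehat\theta\big)\text{ minimizes }M_n,\qquad \min M_n=\widehat V. \tag{A.1}$$

**Step 2: The learning error vanishes.** Fix $\theta$ and put $d_k=\theta^{\mathsf T}(\widehat C^{(k)}-C)$. Since the weights are bounded, Assumption 3 gives $\rho_k:=\|d_k\|_{P,2}\xrightarrow{p}0$. By (3.1), $\int d_k\,dP=0$ whenever $\rho_k<\infty$.

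Let $x_i=\mathbf 1(i\in I_k)\,d_k(O_i)$, and let $\mathcal F_k$ be generated by the partition and the predictions learned without fold $k$. Given $\mathcal F_k$, and on $\{\rho_k<\infty\}$, the $x_i$ are independent and centered, with variances at most $\rho_k^2$. Therefore
$$\mathbb E\big(\|x\|_*^2\mid\mathcal F_k\big)\le\frac1n\,\mathbb E\Big\{\sum_ix_i^2+\Big(\sum_ix_i\Big)^2\,\Big|\,\mathcal F_k\Big\}\le2\rho_k^2.$$
For every $\eta>0$, Markov's inequality and bounded convergence give $\mathbb P(\|x\|_*>\eta)\le\mathbb E\min(1,2\rho_k^2/\eta^2)\to0$. Adding the $K$ folds yields
$$\big\|\big(\theta^{\mathsf T}(\widehat C_i-C_i)\big)_{i\le n}\big\|_*\xrightarrow{p}0. \tag{A.2}$$

**Step 3: The limit of the criterion.** By (A.2) and the triangle inequality, for each fixed $(h,\theta)$,
$$M_n(h,\theta)^{1/2}=\Big[s^2\big((Z_i-\theta^{\mathsf T}C_i)_{i\le n}\big)+\big\{\sqrt n(\bar Z-\mu-\theta^{\mathsf T}\bar C)-h\big\}^2\Big]^{1/2}+o_{\mathbb P}(1).$$
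The sample variance tends to $v(\theta)$ by the law of large numbers. By the central limit theorem, $\sqrt n(\bar Z-\mu,\bar C)$ converges in law to a centered Gaussian vector $(G_Z,G_C)$ with the covariance of $(Z,C)$. Thus, jointly at any finite set of points,
$$M_n(h,\theta)\xrightarrow{d}M(h,\theta):=v(\theta)+(G_Z-\theta^{\mathsf T}G_C-h)^2.$$

Both $M_n$ and $M$ are polynomials $c+2\gamma^{\mathsf T}z+z^{\mathsf T}Bz$ in $z=(h,\theta)$, with $B$ symmetric. The coefficients of such a polynomial are fixed linear combinations of its values on the finite grid $\{-1,0,1\}^{\dim z}$, so they also converge jointly in law. On the open set $\{B\succ0\}$, the unique minimizer $-B^{-1}\gamma$ and the minimum $c-\gamma^{\mathsf T}B^{-1}\gamma$ are continuous in the coefficients. The limit $M$ always lies in this set, because its quadratic part is $\theta^{\mathsf T}\Sigma\theta+(\theta^{\mathsf T}G_C+h)^2$. Hence $M_n$ lies in it with probability tending to one.

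The minimum of $M$ is $V$, attained at $\theta=\theta^\star$ and $h=G_Z-\theta^{\star\mathsf T}G_C$. By (A.1) and the continuous mapping theorem,
$$\big(\sqrt n(\widehat\mu-\mu),\ \widehat\theta,\ \widehat V\big)\xrightarrow{d}\big(G_Z-\theta^{\star\mathsf T}G_C,\ \theta^\star,\ V\big).$$
The first limit is centered normal with variance $v(\theta^\star)=V$, where $V=0$ is allowed. The last is constant, so $\widehat V\xrightarrow{p}V$. When $V>0$, it follows that $\sqrt n(\widehat\mu-\mu)/\widehat V^{1/2}\xrightarrow{d}\mathcal N(0,1)$, which gives the coverage statement. $\square$

### A.2 Proof of Corollary 1

As in Anonymous (2027), we show that the HC2 weights tend uniformly to one. Each of the seminorms $s(x)$, $\sqrt n|\bar x|$, and $n^{-1/2}\max_i|x_i|$ is at most $\|x\|_*$. Since (A.2) holds for every $\theta$, the statements
$$\widehat\Sigma\xrightarrow{p}\Sigma,\qquad \sqrt n\,\bar c=O_{\mathbb P}(1),\qquad \max_i|\widehat C_i|=o_{\mathbb P}(\sqrt n)$$
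follow from their counterparts for the i.i.d. vectors $C_i$. The first two counterparts hold by the law of large numbers and the central limit theorem. The third holds because
$$\mathbb P\big(\max_i|C_i|>\eta\sqrt n\big)\le\eta^{-2}\,\mathbb E\big\{|C|^2\,\mathbf 1(|C|>\eta\sqrt n)\big\}\to0.$$
Thus $\max_i|u_i|=o_{\mathbb P}(\sqrt n)$, and the formula for $\omega_i$ gives $\max_i|\omega_i-1|\xrightarrow{p}0$. Finally, $|\widehat V_{\rm HC2}-\widehat V|\le\widehat V\max_i|\omega_i-1|\xrightarrow{p}0$. $\square$

### A.3 Proof of Theorem 2

This is the orthogonality argument of Anonymous (2027), written as a projection. Jensen's inequality and positivity give $\mathbb EQ_t^2\le\epsilon^{-1}\mathbb EQ_{t+1}^2$, so every $Q_t$ is square integrable. Backward induction from $Z=W_TQ_{T+1}$ gives
$$\mathbb E(Z\mid H_t,A_t)=W_tQ_t,\qquad \mathbb E(Z\mid H_t)=W_{t-1}Q_t.$$
Their difference $\Delta_tQ_t$ is the orthogonal projection of $Z-\mu$ on $\mathcal T_t$. Hence $\phi$ is orthogonal to every $\mathcal T_t$. For square integrable $g_t(H_t)$, Pythagoras' theorem gives
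$$\mathbb E\Big(Z-\mu-\sum_t\Delta_tg_t\Big)^2=V_{\rm EIF}+\sum_t\|Q_t-g_t\|_t^2. \tag{A.3}$$
Minimize over $g_t\in\operatorname{span}(1,Q_t^\circ,f_t)$, one stage at a time. $\square$

### A.4 Proof of Corollary 2

Theorem 2 gives the lower bound and its equality case. Since $\sum_t\Delta_t=W_T-1$, the choices $g_t=0$, $g_t=\mu$, and $g_t=Q_t^\circ$ in (A.3) produce the three variables in (4.3). Minimizing over $g_t\in\operatorname{span}(1,Q_t^\circ)$ produces $V_Q$. This proves the upper bound.

Assumption 4 gives $\|f_t^\perp\|_t>0$. Adding the orthogonal direction $f_t^\perp$ to $\operatorname{span}(1,Q_t^\circ)$ lowers the squared distance from $Q_t$ by $\langle Q_t^\perp,f_t^\perp\rangle_t^2/\|f_t^\perp\|_t^2$. Summing over $t$ gives the formula for $V_Q-V$. $\square$

### A.5 Proof of Theorem 3

The response $Z^\tau$ is square integrable with mean $\tau$. By (3.1) and Assumption 5, $C^\tau$ is centered with positive definite covariance. For the same reasons, the learning error of each fold tends to zero in $L_2(P)$ in probability, and is centered whenever its norm is finite. Appendices A.1 and A.2 use no other property of the response or the controls, so they prove all three limits.

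By Appendix A.4, each comparison variance is $\mathbb E(Z^\tau-\tau-U)^2$ for some $U$ in the span of $(C^{\bar a},C^{\bar b})$. This is also the span of $C^\tau$, which gives the upper bound.

The spaces $\mathcal T_t$ do not depend on the path, so $\phi^{\bar a}-\phi^{\bar b}$ is orthogonal to all of them. Every residual $Z^\tau-\tau-\theta^{\mathsf T}C^\tau$ differs from $\phi^{\bar a}-\phi^{\bar b}$ by an element of $\bigoplus_t\mathcal T_t$. Pythagoras' theorem gives the lower bound. $\square$
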